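\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Transfer Learning for Linear Regression:\\ the Price of Tuning under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fine-tuning a source model on target data requires choosing a number of gradient iterations. When future inputs resemble the training ones, this choice can be made from the data at essentially no cost. In this paper its cost is determined when they do not. If the shift between the two second moment matrices has condition number $\kappa$, the best data-driven procedure loses a factor of exact order $\sqrt\kappa$ against the best iterate, whereas weighted and unweighted unbiased risk criteria can lose a factor $\kappa$. An explicit rule attains $\sqrt\kappa$ against all monotone spectral filters at once. Furthermore the minimax regret is computed up to absolute constants. In dimension $D$, when the best iterate has risk at most $r$ in units of the noise, it is $\kappa\log(1+\min\{r^2/\kappa,\kappa,D\})$. No bound on the distance between the tasks is required.
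\end{abstract}

\noindent\textbf{Keywords:} Linear regression $\cdot$ Transfer learning $\cdot$ Fine-tuning $\cdot$ Covariate shift $\cdot$ Oracle inequality

\section{Introduction}

Suppose that a model has been fitted on a source task with abundant data, and is then adjusted to a target task by $k$ gradient iterations on a small sample. For $k=0$ the source model is kept, and as $k$ grows it is forgotten. The benefit of transfer is therefore decided by $k$. The difficulty is that a small target sample seldom covers the inputs on which the model will be used. In the electricity example of \citet{obst}, for instance, the target data span the last three or four months of a year, and forecasts are needed for the whole of the next one.

\citet{obst} compute the gain of the $k$-th iterate over the target-only model at a new input, and test its sign given a bound on the distance between the tasks. They choose $k$ by a heuristic and leave a justified choice as an open problem. A similar question arises for the pooling weight of \citet{chen}. Without covariate shift the answer is known. The iterates are ordered linear smoothers, for which \citet{kneip} shows that Mallows' $C_p$ matches the best member up to a constant. \citet{bellecyang} show that a suitable average exceeds the best risk by only a constant multiple of the noise variance, and \citet{beran} treat all monotone filters. The literature on inverse problems allows a different loss, provided that it is diagonal in the eigenbasis of the design. The bias then decreases along the iterations, and the balancing and risk hull methods lose at most logarithmic factors \citep{lepski,cavalier,golubev}. Under a general shift this monotonicity fails.

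For general shifts the standard tool is importance weighting \citep{shimodaira,sugiyama}. \citet{ma} obtain minimax rates for kernel ridge regression, and \citet{wang} selects its penalty with pseudo-labels. These rates refer to the worst parameter in a ball, and can be far above the risk of the best iterate for the actual parameter. \citet{patil} describe the best ridge penalty under shift, and \citet{wu} and \citet{kim} compare optimally tuned filters without shift. Aggregation of affine estimators \citep{dalalyan,bellec} does compete with the best member of a list. Its remainder is however the largest noise variance times the logarithm of the length of the list, which under a strong shift can exceed the whole gain. Finally \citet{juditsky} adapt over finite unions of convex sets, with guarantees expressed through pairwise minimax risks. To our knowledge the order of the unavoidable loss has not been determined.

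We therefore ask how much of the gain of the best iterate can be obtained from the data. The contributions are as follows, $\kappa$ being the condition number of the shift.
\begin{enumerate}
\item We give an explicit rule which comes within a factor $C\sqrt\kappa$ of the best monotone filter. It competes simultaneously with all numbers of iterations, step size schedules without overshoot, ridge penalties and averages of iterates.
\item We show that no estimator improves on $\sqrt\kappa$, even against $k$ alone. The obstruction occurs for every design whose extreme eigenvalues differ by a factor of two.
\item We determine the minimax regret for the choice of $k$, up to absolute constants, jointly in the shift, the dimension and the risk of the best iterate. For $\kappa=1$ we recover the bound of \citet{bellecyang}.
\item We show that $k$ can still be tuned when the design is singular, at the price of squaring the risk. An estimated noise level and penalized splines are also covered.
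\end{enumerate}

Section 2 sets up the model and states the inequality behind the upper bounds. Section 3 presents the rules and their optimality. Section 4 describes the phases of the regret, and Section 5 concludes. Proofs are in the appendix.

\section{Model transfer}

The target data are $Y_T=X_T\beta_T+\varepsilon_T$, where $X_T\in\R^{N_T\times D}$ is deterministic and $\varepsilon_T\sim\NN(0,\sigma^2I)$. We work conditionally on the source data, which are independent of $\varepsilon_T$. The source estimate $\hat\beta_S$ is thus a fixed vector, and nothing is assumed about $\beta_T-\hat\beta_S$. Until Section \ref{extensions}, $\sigma$ is known and $\Sigma_T=X_T^\top X_T$ is invertible. The letters $c$ and $C$ denote positive absolute constants, and $\norm v_G^2=v^\top Gv$.

\subsection{Fine-tuning as a filter}

Write $\Sigma_T=P\Lambda P^\top$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$. The statistic
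\[
Z=\sigma^{-1}\Lambda^{-1/2}P^\top X_T^\top(Y_T-X_T\hat\beta_S)
\]
is sufficient, and $Z=\theta+\xi$ with $\theta=\sigma^{-1}\Lambda^{1/2}P^\top(\beta_T-\hat\beta_S)$ and $\xi\sim\NN(0,I)$. We identify an estimator $\tilde\theta$ of $\theta$ with the estimator $\tilde\beta=\hat\beta_S+\sigma P\Lambda^{-1/2}\tilde\theta$ of $\beta_T$. By Proposition 1 of \citet{obst}, $k$ gradient iterations started at $\hat\beta_S$, with step size $0<\alpha<1/\lambda_1$, give
\[
\hat\theta_k=F_kZ,\qquad F_k=I-(I-\alpha\Lambda)^k .
\]
The target-only model corresponds to $F_\infty=I$. The matrices $F_k$ increase with $k$ and belong to the class of \emph{monotone filters}
\[
\F=\{\diag(f_1,\dots,f_D):1\ge f_1\ge\dots\ge f_D\ge0\}.
\]
This class also contains gradient descent with any step sizes in $[0,1/\lambda_1]$, ridge regression centred at $\hat\beta_S$, and fine-tuning of the leading principal components only. Being convex, it contains all averages of these, including the convex combinations of the source and target models.

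\subsection{Transfer gain under covariate shift}

The model will be used on new inputs $x$ with known second moment matrix $Q=\E[xx^\top]$, for instance that of the points to be forecast. We measure the shift by a number $\kappa\ge1$ such that, for some $a>0$,
\begin{equation}\label{shift}
a\,\Sigma_T\preceq Q\preceq a\kappa\,\Sigma_T .
\end{equation}
This holds if the new inputs are the training ones reweighted by weights whose ratios are at most $\kappa$. With $G=a^{-1}\Lambda^{-1/2}P^\top QP\Lambda^{-1/2}$, condition \eqref{shift} reads $I\preceq G\preceq\kappa I$. The matrix $G$ need not be diagonal. The excess prediction error, in units of $a\sigma^2$, is
\[
\RR(\tilde\theta)=(a\sigma^2)^{-1}\E\norm{\tilde\beta-\beta_T}_Q^2=\E\norm{\tilde\theta-\theta}_G^2 .
\]
Without shift the unit is $\sigma^2/N_T$, the cost of estimating one coefficient. A fixed filter has risk
\[
R(F)=\norm{(I-F)\theta}_G^2+V(F),\qquad V(F)=\sum_iG_{ii}f_i^2 .
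\]
We write $R_k=R(F_k)$, and likewise for other functions of a filter. The gain of \citet{obst}, averaged over the new input and taken conditionally on the source, is $R_\infty-R_k$. Any excess over the smallest $R_k$ is therefore lost gain.

The bias on the new inputs is hard to estimate when $\kappa$ is large. We introduce the \emph{mixed risk}, in which the variance is measured on the new inputs but the bias on the training ones:
\[
M(F)=1+V(F)+B(F),\qquad B(F)=\norm{(I-F)\theta}^2 .
\]
Clearly $M(F)\le1+R(F)$. Although $M(F)$ can be much smaller than $R(F)$, it controls the disagreement between two filters, with no dependence on $\kappa$.

\begin{proposition}\label{prop:product}
For all $F,F'\in\F$, we have $\E\norm{FZ-F'Z}_G^2\le M(F)\,M(F')$.
\end{proposition}

This suggests what to expect. Two filters of mixed risk $r$ disagree by at most $r^2$, while the data locate $\theta$ in any single direction at a cost of at most $\kappa$. The ambiguity between them is thus about $\min(r^2,\kappa)$. Relative to $r$, it is largest at $r=\sqrt\kappa$.

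\section{Data-driven tuning of the transfer}

\subsection{Choice of the filter}

For a positive matrix $G$ let
\[
\hat R_G(F)=\norm{(I-F)Z}_G^2+2\tr(GF).
\]
Its expectation is $R(F)+\tr G$. Thus $\hat R_G$ is the unbiased criterion weighted for the new inputs, and $\hat R_I$ is the ordinary $C_p$. Let $\F_\kappa$ be the set of monotone filters with entries in $\{0\}\cup[1/(2\kappa),1]$, and define
\begin{equation}\label{rule1}
\hat F\in\argmin_{F\in\F_\kappa}\Big\{\hat R_G(F)+\sqrt\kappa\,\big(\hat R_I(F)+V(F)\big)\Big\}.
\end{equation}
The rule has no free constant. It amounts to one convex quadratic program for each size of the support.

\begin{theorem}\label{thm:ratio}
(i) For every design, every $Q$ satisfying \eqref{shift} and every $\beta_T$,
\[
\RR(\hat FZ)\le C\sqrt\kappa\,\Big(1+\min_{F\in\F}R(F)\Big).
\]
(ii) Let $\Sigma_T$ be any design with $\lambda_1\ge2\lambda_D$. Let $\kappa\ge D$ and $\alpha\lambda_1\le\kappa^{-1/4}/2$. There is a matrix $Q$ satisfying \eqref{shift} such that every estimator $\tilde\theta$ has, for some $\beta_T$,
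\[
\RR(\tilde\theta)\ge\frac{\kappa}{128}\qquad\text{while}\qquad\inf_kR_k\le20\sqrt\kappa .
\]
\end{theorem}

In part (ii) the target-only model has risk at most $2\kappa$. Some iterate improves on it by a factor of order $\sqrt\kappa$, yet no procedure can guarantee more than a constant factor.

The term $V(F)$ in \eqref{rule1} corrects an instability of unbiased criteria which is familiar in inverse problems \citep{cavalier}. Consider the example
\begin{equation}\label{example}
\Sigma_T=I_2,\qquad G=\diag(1,\kappa),
\end{equation}
with $\theta=0$, so that $R_0=0$. When $|Z_1|,|Z_2|>3$, both $\hat R_G$ and $\hat R_I$ prefer $F_\infty$ to every $F_k\preceq I/2$. Choosing $k$ by either criterion, or by any mixture of them, therefore gives a risk of order $\kappa$.

\subsection{Choice of $k$}

To describe the gain we need bounds with leading constant one. Let $\K\subset\mathbb N\cup\{\infty\}$ be any finite set of iterations, and let $R^*=\min_{k\in\K}R_k$. None of our bounds depends on the size of $\K$. We estimate the mixed risk by comparisons in the manner of \citet{gl}:
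\[
\hat M_k=V_k+\max_{l\in\K,\,l\ge k}\big(\norm{\hat\theta_l-\hat\theta_k}^2-8V_l\big)_+ .
\]
For a constant $\gamma\ge0$, the criterion is
\begin{equation}\label{rule2}
J_k=\hat R_G(F_k)+\gamma\,\phi(\hat M_k),\qquad \phi(t)=\kappa\log\Big(1+\frac{\min(t,\kappa)}{\sqrt\kappa}\Big).
\end{equation}
Let $\hat k$ minimize $J_k$. For probability weights $w$ on $\K$ put $\hat\theta_w=\sum_kw_k\hat\theta_k$, and let $\hat w$ minimize the convex quadratic function
\begin{equation}\label{rule3}
J(w)=\sum_kw_kJ_k-\frac12\sum_kw_k\norm{\hat\theta_k-\hat\theta_w}_G^2 .
\end{equation}
The passage from \eqref{rule2} to \eqref{rule3} is the $Q$-aggregation of \citet{dai}, as used by \citet{bellec} and \citet{bellecyang}. The new ingredient is the penalty on the mixed risk.

\begin{theorem}\label{thm:upper}
Let $\Psi(r)=\kappa\log\big(1+\min\{r^2/\kappa,\kappa\}\big)$. The following bounds hold for every design, every $Q$ satisfying \eqref{shift} and every $\beta_T$.

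(i) If $\gamma$ is a sufficiently large absolute constant, then
\[
\RR(\hat\theta_{\hat w})\le R^*+C\,\Psi(1+R^*),\qquad \RR(\hat\theta_{\hat k})\le2R^*+C\,\Psi(1+R^*).
\]

(ii) If $\gamma=0$, then $\RR(\hat\theta_{\hat w})\le R^*+C\kappa\log(1+D)$.
\end{theorem}

Together these bounds are optimal in every regime. Define the minimax regret
\[
\mathrm{Reg}(r,\kappa,D)=\sup_{\Sigma_T,\,\alpha,\,\K,\,G}\ \inf_{\tilde\theta}\ \sup_{\theta:\,R^*\le r}\big\{\RR(\tilde\theta)-R^*\big\}.
\]
The first supremum is over all problems in dimension $D$ with $I\preceq G\preceq\kappa I$. The infimum is over all estimators, which may know $r$ and need not use the iterates.

\begin{theorem}\label{thm:regret}
For all $r\ge1$, $\kappa\ge1$ and $D\ge2$,
\[
c\ \le\ \frac{\mathrm{Reg}(r,\kappa,D)}{\kappa\log\big(1+\min\{r^2/\kappa,\ \kappa,\ D\}\big)}\ \le\ C .
\]
\end{theorem}

\subsection{Singular designs, unknown noise and splines}\label{extensions}

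When $\Sigma_T$ is singular we keep in $P$ and $\Lambda$ only the positive eigenvalues. The risks $\RR$ and $R_k$ are still $(a\sigma^2)^{-1}$ times the mean squared error in $Q$-norm. The new inputs may now involve directions never seen in training, so that the gain is in general not identifiable. Tuning nevertheless remains possible.

\begin{proposition}\label{prop:singular}
Let $\Sigma_T$ have any rank, and assume only $Q\succeq a\Sigma_T$. If $\check k$ minimizes $\hat M_k$, then $\RR(\hat\theta_{\check k})\le C(1+R^*)^2$.
\end{proposition}

The square cannot be improved, by Theorem \ref{thm:regret} with $\kappa\ge r^2$. For invertible designs, the noise level can be estimated from the least squares residuals of the target data.

\begin{proposition}\label{prop:sigma}
Suppose that $\infty\in\K$ and $N_T-D\ge\max\{D,C\log(2\kappa)\}$. Then Theorem \ref{thm:upper}(i) remains true when the rules use the unbiased estimate $\hat\sigma^2$ in place of $\sigma^2$.
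\end{proposition}

Theorem \ref{thm:upper}(i) and these two propositions use only that the $F_k$ are monotone filters which increase with $k$. They therefore apply to the smoothing parameter $\mu$ of a spline model with penalty $\mu\norm{\beta-\hat\beta_S}_\Omega^2$. Indeed, in coordinates where $\Sigma_T=I$ and $\Omega$ is diagonal with increasing entries, the filter is $(I+\mu\Omega)^{-1}$.

\section{Interpretation of the regret with the shift}

For $D\ge\kappa$, Theorem \ref{thm:regret} exhibits three phases. The penalized average attains all of them without knowing $r$.

\begin{center}
\begin{tabular}{ll}
\toprule
Risk level $r$ of the best iterate & Order of the lost gain\\
\midrule
$1\le r\le\sqrt\kappa$ & $r^2$\\
$\sqrt\kappa\le r\le\kappa$ & $\kappa\log(1+r^2/\kappa)$\\
$r\ge\kappa$ & $\kappa\log(1+\kappa)$\\
\bottomrule
\end{tabular}
\end{center}

In the first phase the weighted criterion is too noisy to help, and minimizing $\hat M_k$ alone is optimal. In the second, the iterates can pass through several well separated models which the data cannot tell apart, and the logarithm reflects their number. In the third this number is limited by the shift itself. The regret is small compared with $r$ exactly when $r$ is large compared with $\kappa\log(1+\kappa)$.

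When $\log D$ is much smaller than $\log\kappa$, the two parts of Theorem \ref{thm:upper} cannot be met by one estimator. The argument is that of \citet{brownlow}. In example \eqref{example} with $0,\infty\in\K$, suppose that an estimator has risk at most $C_0$ at $\theta=0$. At $\theta=(0,\sqrt{\log\kappa})$ the likelihood ratio with respect to $\theta=0$ has second moment $\kappa$, so $|\E\tilde\theta_2|\le\sqrt{C_0}$ by Cauchy--Schwarz. The risk there is at least $\kappa(\sqrt{\log\kappa}-\sqrt{C_0})_+^2$, although $R^*\le\kappa+1$. Taking full advantage of a perfect source thus forces a regret of order $\kappa\log\kappa$ elsewhere, even in dimension two.

\section{Conclusion and future work}

The cost of choosing the number of fine-tuning iterations under covariate shift has been determined up to absolute constants. It is a factor $\sqrt\kappa$ at worst, and competing with all monotone filters costs no more in this sense. The optimal rules combine the usual weighted criterion with a penalty in which bias and variance are measured on different inputs.

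Several points remain open. The constants have not been optimized, and a practical value of $\gamma$ would require numerical work. The lower bounds concern the least favourable $Q$, and a sharp answer for each given pair $(\Sigma_T,Q)$ is not provided here. Finally our proofs use Gaussian noise and filters with a common eigenbasis, so they do not cover additive models with several smoothing parameters.

\appendix
\section*{Appendices}
\section{Details of the proofs}

We write $\norm\cdot_{\psi_1}$ and $\norm\cdot_{\psi_2}$ for the sub-exponential and sub-Gaussian norms. Three standard facts are used.

\begin{itemize}
\item[(F1)] If $X$ is a Gaussian vector, not necessarily centred, then $\norm X$ has $\psi_2$-norm at most $C(\E\norm X^2)^{1/2}$.
\item[(F2)] Let $X=\xi^\top N\xi-\tr N+b^\top\xi$ and $v=\norm N_{\rm HS}^2+\norm b^2$. Then $\log\E e^{tX}\le2t^2v$ whenever $|t|\,\norm N_{\rm op}\le1/4$, and $\norm X_{\psi_1}\le C\sqrt v$. This follows by diagonalizing the symmetric part of $N$.
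\item[(F3)] Let $\psi\in\{\psi_1,\psi_2\}$. Suppose that a finite process satisfies $\norm{X_k-X_l}_\psi\le L|u_k-u_l|^{1/2}$, where the reals $u_k$ lie in an interval of length $s$. Then $\norm{\max_{k,l}|X_k-X_l|}_\psi\le CL\sqrt s$. This is the entropy bound of \citet[Corollary 2.2.5]{vdvw}.
\end{itemize}

Let $\ell_G(F)=\norm{FZ-\theta}_G^2$. Expanding the square gives
\begin{equation}\label{expand}
\hat R_G(F)-\hat R_G(F')=\ell_G(F)-\ell_G(F')-2\big\{\xi^\top G(F-F')Z-\tr\big(G(F-F')\big)\big\}.
\end{equation}
Let also $U=\max_{0\le j\le D}\sum_{i\le j}(\xi_i^2-2)\ge0$. Since $\E e^{(\xi_1^2-2)/4}=\sqrt{2/e}<1$, the maximal inequality for supermartingales gives $\P(U>t)\le e^{-t/4}$. Summation by parts and $G_{ii}\ge1$ yield
\begin{equation}\label{U}
\norm{F\xi}^2\le2V(F)+U\qquad\text{for all }F\in\F.
\end{equation}

\subsection{Proof of Proposition \ref{prop:product}}

\begin{proof}
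We prove the slightly stronger statement
\begin{equation}\label{rho1}
\E\norm{(F-F')Z}_G^2\le\sum_iG_{ii}(f_i-f_i')^2+\Big(\sum_i\sqrt{G_{ii}}\,|\theta_i|\,|f_i-f_i'|\Big)^2\le M(F)M(F').
\end{equation}
The first inequality is the decomposition into variance and squared mean, followed by the triangle inequality. The first sum is at most $V(F)+V(F')$. For the second we use
\begin{equation}\label{split}
|f_i-f_i'|\le f_i(1-f_i')+(1-f_i)f_i' .
\end{equation}
By Cauchy--Schwarz applied to the resulting $2D$ terms, its square is at most $(V(F)+B(F))(V(F')+B(F'))$. The two bounds add up to at most $M(F)M(F')$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ratio}}

\begin{lemma}\label{lem:monotone}
Let $\eta_1,\dots,\eta_D$ be random vectors in a space with norm $|\cdot|$. Suppose that for every interval of indices $I$, the variable $|\sum_{i\in I}\eta_i|$ has $\psi_1$-norm at most $C(\sum_{i\in I}G_{ii})^{1/2}$. Then there is a random variable $Y\ge0$ with $\norm Y_{L^2}\le C\log(2\kappa)$ such that
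\[
\Big|\sum_if_i\eta_i\Big|\le\frac{V(F)}8+Y\qquad\text{for all }F\in\F_\kappa .
\]
\end{lemma}

\begin{proof}
Put $s_i=G_{11}+\dots+G_{ii}\ge1$ and $I_j=\{i:2^j\le s_i<2^{j+1}\}$ for $j\ge0$. We ignore the empty blocks, and call $i_j$ the first index of $I_j$. Let
\[
Y_j=2^{-j}\max_{m\in I_j}\Big|\sum_{i=i_j}^m\eta_i\Big|^2 .
\]
By (F3), applied to the norms of the partial sums including the empty one, $\norm{Y_j}_{L^4}\le C$. Write $V=V(F)$ and $f_{D+1}=0$. Summation by parts gives $|\sum_{i\in I_j}f_i\eta_i|\le f_{i_j}2^{j/2}Y_j^{1/2}$, and also
\[
\sum_j2^jf_{i_j}^2=\sum_i(f_i^2-f_{i+1}^2)\sum_{j:\,i_j\le i}2^j\le2\sum_i(f_i^2-f_{i+1}^2)s_i=2V .
\]
If $f_{i_j}\ne0$, then $V\ge s_{i_j}f_{i_j}^2\ge2^j/(4\kappa^2)$. The sum of the $Y_j$ over these $j$ is therefore at most $Y'+\sqrt V\,Y''$, where
\[
Y'=\sum_{2^j\le4\kappa^2}Y_j,\qquad Y''=\sum_{2^j>4\kappa^2}2\kappa\,2^{-j/2}Y_j .
\]
Here $\norm{Y'}_{L^2}\le C\log(2\kappa)$ and $\norm{Y''}_{L^4}\le C$. By the inequalities of Cauchy--Schwarz and Young,
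\[
\Big|\sum_if_i\eta_i\Big|\le\sqrt{2V}\,\big(Y'+\sqrt V\,Y''\big)^{1/2}\le\frac V8+C\big(Y'+Y''^2\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (i)]
Take $F\in\F$ and set to zero its entries smaller than $1/(2\kappa)$. These entries satisfy $f_i\le(1-f_i)/\kappa$. The bias vector thus moves by at most $B(F)^{1/2}$ in $G$-norm and the variance does not increase, so the risk is multiplied by at most $4$. It suffices to compare $\hat F$ with a fixed $F_*\in\F_\kappa$. Let $r=1+R(F_*)$.

Put $G'=I+G/\sqrt\kappa$, so that $\hat F$ minimizes $\hat R_{G'}+V$. Let $\zeta=G'\xi$ and $\eta_i=\zeta_i\xi_i-G'_{ii}$. Since $\norm{Ge_i}^2\le\kappa G_{ii}$, we have $\E\zeta_i^2=\norm{G'e_i}^2\le4G_{ii}$. By (F2), Lemma \ref{lem:monotone} applies to the $\eta_i$. Write $\hat V=V(\hat F)$ and $\hat B=B(\hat F)$. By \eqref{expand},
\begin{equation}\label{basic1}
\frac{\ell_G(\hat F)}{\sqrt\kappa}+\ell_I(\hat F)+\hat V\le2\ell_G(F_*)+r+2\sum_i(\hat f_i-f_{*,i})(\zeta_i\theta_i+\eta_i).
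\end{equation}
By the lemma, the terms in $\eta_i$ contribute at most $\hat V/4+r/4+4Y$. By \eqref{split} and Cauchy--Schwarz, the terms in $\zeta_i\theta_i$ contribute at most
\[
2\sqrt{(\hat V+\hat B)E}\le\frac{\hat V+\hat B}{20}+20E,\qquad E=\sum_i\zeta_i^2\Big\{\frac{(1-f_{*,i})^2\theta_i^2}{G_{ii}}+f_{*,i}^2\Big\},
\]
and $\norm E_{L^2}\le Cr$ by the triangle inequality. Moreover \eqref{U} gives $\hat B\le2\ell_I(\hat F)+4\hat V+2U$, and (F1) gives $\norm{\ell_G(F_*)}_{L^2}\le Cr$. Inserting these bounds in \eqref{basic1}, we obtain
\[
\frac{\ell_G(\hat F)}{\sqrt\kappa}+\frac{\ell_I(\hat F)+\hat V}2\le\Theta,\qquad\norm\Theta_{L^2}\le C\big(r+\log(2\kappa)\big).
\]
This proves the claim when $r\ge\log(2\kappa)$.

Suppose now that $r<\log(2\kappa)$. The same display and the bound on $\hat B$ show that $\norm{M(\hat F)}_{L^2}\le C\log(2\kappa)$. By (F1), Lemma \ref{lem:monotone} also applies to the vectors $\xi_ie_i$ with the norm $\norm\cdot_G$, and provides a variable $\tilde Y$. Proposition \ref{prop:product} gives $\norm{(F-F_*)\theta}_G^2\le rM(F)$ for every $F\in\F$. Hence
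\[
\ell_G(\hat F)^{1/2}\le\norm{(I-F_*)\theta}_G+\norm{(\hat F-F_*)\theta}_G+\norm{\hat F\xi}_G\le\sqrt r+\sqrt{rM(\hat F)}+\frac{\hat V}8+\tilde Y .
\]
It follows that $\E\ell_G(\hat F)\le C\log^2(2\kappa)\le C\sqrt\kappa$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $\epsilon=\kappa^{-1/4}$ and $t_i=(1-\alpha\lambda_i)^{-k}-1$, where $k$ is the first integer for which $t_1\ge\epsilon$. One iteration multiplies $1+t_1$ by at most $1+\epsilon$, so $t_1\le3\epsilon$. The function $\lambda\mapsto(1-\alpha\lambda)^{-k}-1$ is convex and vanishes at $0$, so $t_D\le t_1/2$. Set
\[
u=\frac{e_1+e_D}{\sqrt2},\qquad G=I+(\kappa-1)uu^\top,\qquad\theta=\frac{e_1-e_D}{t_1},\qquad\theta'=(I-F_k)^{-1}\theta .
\]
Since $\theta$ is orthogonal to $u$, under $\theta$ we have $R_0=2/t_1^2\le2\sqrt\kappa$. Under $\theta'$ the $k$-th iterate has that same squared bias, and $V_k\le t_1^2\tr G\le18\sqrt\kappa$. In both cases some iterate has risk at most $20\sqrt\kappa$.

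On the other hand $\theta'-\theta=e_1-(t_D/t_1)e_D$. Thus $\norm{\theta'-\theta}^2\le5/4$, while $\norm{\theta'-\theta}_G^2\ge\kappa\,(u^\top(\theta'-\theta))^2\ge\kappa/8$. Any test between $\theta$ and $\theta'$ errs under one of them with probability at least $\P(\xi_1>\sqrt5/4)>1/4$. Apply this to the test which picks the point nearer to $\tilde\theta$ in $G$-norm. When it errs, the loss is at least $\kappa/32$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $*\in\K$ be an index of minimal risk and let $r=1+R^*$, so that $M_*\le r$. Define
\[
\Delta_k=F_k-F_*,\qquad x_k=\norm{\Delta_kZ}_G,\qquad d(k,l)^2=\E\norm{(F_k-F_l)Z}_G^2,\qquad d_k=d(k,*),
\]
\[
W_k=2\xi^\top G\Delta_kZ-2\tr(G\Delta_k),\qquad\Gamma_k=W_k-x_k^2/8 .
\]
By (F2) and $G^2\preceq\kappa G$,
\begin{equation}\label{incr}
\norm{W_k-W_l}_{\psi_1}\le C\sqrt\kappa\,d(k,l).
\end{equation}
The function $\phi$ is concave and nondecreasing with $\phi(0)=0$. It is therefore subadditive, and $\phi(st)\le s\phi(t)$ for $s\ge1$. It also satisfies
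\begin{equation}\label{phi}
(\log2)\sqrt\kappa\,\min(t,\sqrt\kappa)\le\phi(t)\le\sqrt\kappa\,t .
\end{equation}

The first lemma concerns the mixed risk, and uses no upper bound on $G$.

\begin{lemma}\label{lem:mixed}
There is a random variable $U'\ge0$ with $\norm{U'}_{L^2}\le C$ such that, for all $k\in\K$,
\[
\hat M_*\le2(r+U),\qquad M_k\le3\hat M_k+30(r+U),\qquad x_k\le2(M_k+r+U').
\]
\end{lemma}

\begin{proof}
For $l\ge k$, the diagonal matrix $F_l-F_k$ is nonnegative and is bounded by both $I-F_k$ and $F_l$. By \eqref{U}, $\norm{(F_l-F_k)Z}^2\le2B_k+4V_l+2U$. Taking $k=*$ gives the first claim.

If $k\ge*$, then $B_k\le B_*$ and $M_k\le\hat M_k+r$. If $k<*$, write
\[
(I-F_k)\theta=(I-F_*)\theta+(F_*-F_k)Z-(F_*-F_k)\xi .
\]
This gives $B_k\le3\{B_*+(\hat M_k-V_k+8V_*)+(2V_*+U)\}$, and the second claim follows.

For the third, let $U'=\max_k(\norm{F_k\xi}_G-M_k)_+$. We have $\E\norm{(F_l-F_k)\xi}_G^2\le|V_l-V_k|$. By (F1) and (F3), after adding the zero filter, the maximum of $\norm{F_k\xi}_G$ over $\{k:2^j\le M_k<2^{j+1}\}$ has $\psi_2$-norm at most $C2^{j/2}$. Hence $\E U'^2\le\sum_{j\ge0}C2^je^{-c2^j}\le C$. Finally Proposition \ref{prop:product} gives $x_k\le\sqrt{rM_k}+(M_k+U')+(r+U')$.
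\end{proof}

We next control $\Gamma_k$ on small sets of indices. Call $\mathcal C\subset\K$ a \emph{cell} if there are reals $(u_k)_{k\in\mathcal C}$, lying in an interval of length $\kappa$, such that
\begin{equation}\label{holder}
d(k,l)^2\le2|u_k-u_l| .
\end{equation}

\begin{lemma}\label{lem:cell}
There is an absolute constant $c_0>0$ such that, with $t=c_0/\kappa$, every cell $\mathcal C$ and every $j\in\mathcal C$ satisfy
\[
\E\exp\Big(t\max_{k\in\mathcal C}\Gamma_k\Big)\le2\exp(-t\,d_j^2/32).
\]
\end{lemma}

\begin{proof}
Since $x_k^2\ge x_j^2/2-\norm{(F_k-F_j)Z}_G^2$, we have $\max_{\mathcal C}\Gamma_k\le(W_j-x_j^2/16)+O$, where
\[
O=\max_{k\in\mathcal C}|W_k-W_j|+\max_{k\in\mathcal C}\norm{(F_k-F_j)Z}_G^2 .
\]
Apply (F3) to $W_k$ with \eqref{incr}, and to $\norm{(F_k-F_j)Z}_G$ with (F1). This gives $\norm O_{\psi_1}\le C\kappa$, so $\E e^{2tO}\le2$ for small $c_0$.

The variable $W_j-x_j^2/16$ has mean $-d_j^2/16$. Once centred it has the form (F2), with $N=(2I-\Delta_j/16)G\Delta_j$ and $b=(2I-\Delta_j/8)G\Delta_j\theta$. Thus $\norm N_{\rm op}\le3\kappa$ and $v\le9\kappa d_j^2$. For small $c_0$,
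\[
\log\E e^{2t(W_j-x_j^2/16)}\le-t\,d_j^2/8+72t^2\kappa\,d_j^2\le-t\,d_j^2/16 .
\]
Cauchy--Schwarz concludes the proof.
\end{proof}

Cells are built from the ordering of the filters, as in \citet{kneip} and \citet{bellecyang}. Call a symmetric function $\rho$ a \emph{control} if $\rho\ge d^2$ and $\rho(j,k)+\rho(k,l)\le\rho(j,l)$ whenever $j\le k\le l$. The second property holds for any sum of squared increments of monotone sequences. Given a control and an origin $o$, put $u_k=\rho(o,k)$ for $k\ge o$ and $u_k=-\rho(o,k)$ for $k<o$. Then \eqref{holder} holds by superadditivity when $k$ and $l$ are on the same side of $o$, and by the triangle inequality otherwise. The sets $\{k:\lfloor u_k/\kappa\rfloor=n\}$, $n\in\mathbb Z$, are therefore cells. Under shift $d^2$ itself need not be a control, and we use three substitutes, one for each term of the minimum in Theorem \ref{thm:regret}.

\begin{lemma}\label{lem:key}
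There is an absolute constant $C_1$ such that $\Xi=\max_k\{\Gamma_k-C_1\phi(M_k\vee r)\}_+$ satisfies $\norm\Xi_{L^2}\le C\phi(r)$.
\end{lemma}

\begin{proof}
\emph{Indices with $M_k\vee r\ge\kappa$.} The function $\rho(k,l)=\kappa\sum_i(1+\theta_i^2)(f_{k,i}-f_{l,i})^2$ is a control, and $\rho\le\kappa d^2$. With origin $*$, every index of the $n$-th cell has $d_k^2\ge|n|-1$. Summing Lemma \ref{lem:cell} over the cells gives $\E\exp(t\max_\K\Gamma_k)\le C\kappa$. For the present indices $\phi(M_k\vee r)=\kappa\log(1+\sqrt\kappa)$. Integrating the tail, their contribution to $\E\Xi^2$ is at most $C\kappa^3(1+\sqrt\kappa)^{-c_0C_1}$. This is at most $C$ if $c_0C_1\ge6$, and $\phi(r)\ge\log2$.

\emph{Other indices.} For $j\ge0$ let
\[
\K_j=\{k:2^jr\le M_k\vee r<\min(2^{j+1}r,\kappa)\},\qquad y_j=\frac{2^{j/2}r}{\sqrt\kappa},\qquad z_j=\min(1,y_j).
\]
Use the middle expression of \eqref{rho1} as a control, with origin $*$. On $\K_j$ we have $|u_k|\le rM_k\le2\kappa y_j^2$. If $y_j\le1$, we bound $\Gamma_k$ by $W_k$ and apply (F3) on $\K_j\cup\{*\}$, using \eqref{incr} and $W_*=0$. If $y_j>1$, then $\K_j$ is covered by at most $6y_j^2$ cells and we apply Lemma \ref{lem:cell}. In both cases, for $s\ge0$,
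\[
\P\Big(\max_{\K_j}\Gamma_k>s\Big)\le12(1+y_j)^2\exp\Big(-\frac{c\,s}{\kappa z_j}\Big).
\]
On $\K_j$ we have $\phi(M_k\vee r)\ge\kappa z_jg_j$, where $g_j=z_j^{-1}\log(1+2^{j/2}y_j)$. Clearly $g_j\ge\log(1+y_j)$. Also $g_j\ge\log(1+2^{j/2})$, by concavity if $y_j\le1$ and by monotonicity otherwise. If $cC_1\ge6$, the contribution of $\K_j$ to $\E\Xi^2$ is therefore at most
\[
C\kappa^2z_j^2(1+y_j)^2e^{-6g_j}\le C\kappa^2z_j^2\,4^{-j}\le C\kappa^2z_0^2\,2^{-j}.
\]
We sum over $j$, and note that $\kappa z_0\le\phi(r)/\log2$ by \eqref{phi}.
\end{proof}

\begin{proof}[Proof of part (i)]
Take $\gamma\ge3(C_1+1)$. Write $p_k=\gamma\phi(\hat M_k)$ and $\ell_k=\ell_G(F_k)$. By Lemma \ref{lem:mixed} and $r+U\le(1+U)r$,
\[
p_*\le C(1+U)\phi(r),\qquad(C_1+1)\phi(M_k)\le p_k+C(1+U)\phi(r).
\]
Together with Lemma \ref{lem:key}, this gives for all $k$
\begin{equation}\label{master}
W_k-p_k+p_*\le\frac{x_k^2}8-\phi(M_k)+\Xi',\qquad\text{where }\Xi'\ge0\text{ and }\norm{\Xi'}_{L^2}\le C\phi(r).
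\end{equation}

On the simplex, $J(w)$ is a linear function plus $\frac12\norm{\hat\theta_w}_G^2$. The optimality of $\hat w$ thus gives $J_*\ge J(\hat w)+\frac12\norm{\hat\theta_{\hat w}-\hat\theta_*}_G^2$. We now use \eqref{expand} and the identity
\[
\sum_kw_k\norm{\hat\theta_k-y}_G^2=\norm{\hat\theta_w-y}_G^2+\sum_kw_k\norm{\hat\theta_k-\hat\theta_w}_G^2
\]
for $y=\theta$ and $y=\hat\theta_*$. With $\hat\ell=\norm{\hat\theta_{\hat w}-\theta}_G^2$, we obtain
\begin{equation}\label{basic2}
\hat\ell-\ell_*\le\sum_k\hat w_k\Big(W_k-\frac{x_k^2}2-p_k+p_*\Big).
\end{equation}
For the selected iterate, \eqref{expand} gives $\ell_{\hat k}-\ell_*\le W_{\hat k}-p_{\hat k}+p_*$, and we have $x_{\hat k}^2\le2\ell_{\hat k}+2\ell_*$. Inserting \eqref{master} in these inequalities yields
\begin{equation}\label{large}
\hat\ell\le\ell_*+\Xi',\qquad\ell_{\hat k}\le\tfrac53\ell_*+\tfrac43\Xi'.
\end{equation}
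It also yields, whether $w$ is $\hat w$ or the point mass at $\hat k$,
\begin{equation}\label{small}
\sum_kw_k\Big(\frac38x_k^2+\phi(M_k)\Big)\le2\ell_*+\Xi'.
\end{equation}

If $r\ge\sqrt\kappa$, then $\phi(r)\le\Psi(r)$ and \eqref{large} proves both claims. Suppose that $r<\sqrt\kappa$. By Lemma \ref{lem:mixed} and \eqref{phi},
\[
x_k\le\frac{x_k^2}{\sqrt\kappa}+\min(x_k,\sqrt\kappa)\le\frac{x_k^2+3\phi(M_k)}{\sqrt\kappa}+2(r+U').
\]
The right side of \eqref{small} has $L^2$-norm at most $C\sqrt\kappa\,r$. Hence $\norm{\hat\theta_w-\hat\theta_*}_G\le\sum_kw_kx_k$ has $L^2$-norm at most $Cr$. Both estimators then have risk at most $Cr^2$, and $r^2\le\Psi(r)/\log2$ in this range.
\end{proof}

\begin{proof}[Proof of part (ii)]
For $\gamma=0$, inequality \eqref{basic2} gives $\hat\ell-\ell_*\le\max_k\Gamma_k$. Consider the curve $z\mapsto G^{1/2}(I-\alpha\Lambda)^z\theta$ on $[0,\infty]$. The derivative of each coordinate is a sum of at most $D$ real exponentials, so it vanishes identically or has at most $D-1$ zeros. Hence $\K$ splits into at most $D^2$ intervals on each of which all coordinates are monotone. On such an interval $d^2$ is itself a control.

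Take as origin the index $o$ of the interval with smallest $d_o$. Then $|u_k|=d(k,o)^2\le4d_k^2$, so the indices of the $n$-th cell have $d_k^2\ge\kappa(|n|-1)/4$. Summing Lemma \ref{lem:cell} over cells and intervals gives $\E\exp(t\max_\K\Gamma_k)\le CD^2$. By Jensen's inequality, $\E\max_\K\Gamma_k\le C\kappa\log(1+D)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:regret}}

\begin{proof}
Let $y=\min\{r^2/\kappa,\kappa,D\}$ and $L=\kappa\log(1+y)$. The upper bound follows from Theorem \ref{thm:upper}, since $\Psi(1+r)\le4\Psi(r)$.

\emph{The regret is always at least $1/100$.} Take $G=I$, $\Sigma_T=\diag(1,\epsilon,\dots,\epsilon)$, $\alpha=1/2$ and $\K=\{0,1\}$. Then $R^*=0$ at $\theta=0$, and $R^*\le0.6$ at $\theta=e_1$ for small $\epsilon$. Suppose that an estimator has risk at most $1/100$ at $0$. By Cauchy--Schwarz its first coordinate has mean at most $\sqrt e/10$ under $e_1$, so its risk there exceeds $0.69$. This proves the claim, and we may now assume that $L$ is larger than a suitable absolute constant.

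\emph{Parameters.} Let $n=\max(1,\lfloor y^{1/4}\rfloor)$ and $\tau=(L/40)^{1/4}$. We claim that
\begin{equation}\label{params}
2n\le D,\qquad6n\tau^2\le r,\qquad\frac{4\tau^4}\kappa\le\frac{\log(n+1)}2,\qquad336\,n\le\tau^2\le\frac\kappa8 .
\end{equation}
The first holds because $n=1$ or $2n\le n^4\le D$. The second follows from $n^2\log(1+y)\le y$, and the third from $1+y\le(n+1)^5$. For the last, note that $L\le\kappa\log(1+\kappa)$, so $\kappa$ is large and $\tau^2\le\kappa/8$. Moreover $\tau^4/n^2$ equals $L/40$ if $n=1$ and is at least $\sqrt\kappa/40$ otherwise, so it is large too.

\emph{Construction.} Let $a_0=0$ and let $a_1,\dots,a_n$ be the canonical basis of $\R^n$. Let $A$ be the matrix with columns $a_i-a_{i-1}$, so that $\norm A_{\rm op}\le2$. For $v=(v',v'',v''')\in\R^n\times\R^n\times\R^{D-2n}$, define
\[
\norm v_G^2=\norm v^2+\Big\Vert\tau Av'+\frac{\sqrt\kappa}2\,v''\Big\Vert^2 .
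\]
Then $I\preceq G\preceq(1+4\tau^2+\kappa/4)I\preceq\kappa I$. For $0\le j\le n$ let
\[
\theta^{(j)}=\Big(\tau\mathbf 1,\ \frac{2\tau^2}{\sqrt\kappa}(a_j-a_n),\ 0\Big),
\]
and let $\Pi_j$ be the projection on the first $j$ coordinates. For $v=(I-\Pi_j)\theta^{(j)}$ we have $\tau Av'=\tau^2(a_n-a_j)$, so the second term of $\norm v_G^2$ vanishes. Under $\theta^{(j)}$, therefore,
\[
R(\Pi_j)\le n\tau^2+\frac{8\tau^4}\kappa+n(1+2\tau^2)\le5n\tau^2 .
\]
Now take $\alpha=1$ and $\lambda_i=\epsilon^i$. Let $\K$ consist of $k_0=0$ and $k_j=\lceil\epsilon^{-j-1/2}\rceil$ for $1\le j\le n$. As $\epsilon\to0$, $F_{k_j}$ tends to $\Pi_j$. For small $\epsilon$ we thus have $R^*\le6n\tau^2\le r$ under every $\theta^{(j)}$.

\emph{Testing.} The $n+1$ parameters are at mutual $G$-distance at least $\tau^2$. The Kullback--Leibler divergences between their laws are at most $K=4\tau^4/\kappa$. Birg\'e's inequality \citep[Corollary 2.18]{massart} states that any test between them succeeds, under one of them, with probability at most
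\[
\max\Big\{\frac{2e}{2e+1},\ \frac K{\log(n+1)}\Big\}.
\]
By \eqref{params} this is at most $6/7$. Applying it to the test which picks the parameter nearest to $\tilde\theta$, we find $\RR(\tilde\theta)\ge\tau^4/28$ under some $\theta^{(j)}$. The regret there is at least $\tau^4/28-6n\tau^2\ge\tau^4/56=L/2240$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:singular}}

\begin{proof}
We still have $Z=\theta+\xi$ and $G\succeq I$. In our units the squared $Q$-distance between two iterates is $\norm{(F_k-F_l)Z}_G^2$, and the variance of the $k$-th iterate is $V_k$. Its squared bias is at least $B_k$, because $Q\succeq a\Sigma_T$. Thus $M_*\le r=1+R^*$, and Lemma \ref{lem:mixed} applies. It gives
\[
M_{\check k}\le3\hat M_*+30(r+U)\le36(r+U),
\]
and then $\norm{x_{\check k}}_{L^2}\le Cr$. The risk is at most $2R^*+2\E x_{\check k}^2\le Cr^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sigma}}

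\begin{proof}
Let $\nu=N_T-D$ and $s=\hat\sigma^2/\sigma^2$. Then $s=\norm{\xi'}^2/\nu$, where $\xi'\sim\NN(0,I_\nu)$ is independent of $\xi$. The rules are now applied to $Z/\sqrt s$. After multiplying the criteria by $s$, the penalty becomes $p_k=s\gamma\phi(\hat M_k)$, and $W_k$ receives the extra term $2(1-s)\tr(G\Delta_k)$.

This term is a centred quadratic form in $\xi'$, with operator norm at most $2\kappa D/\nu\le2\kappa$. Its increment between $k$ and $l$ has squared Hilbert--Schmidt norm
\[
\frac4\nu\Big(\sum_iG_{ii}(f_{k,i}-f_{l,i})\Big)^2\le\frac{4\tr G}\nu\,d(k,l)^2\le4\kappa\,d(k,l)^2 .
\]
Hence \eqref{incr} and Lemmas \ref{lem:cell} and \ref{lem:key} hold with other absolute constants. On the event $\{1/2\le s\le2\}$, the proof of Lemma \ref{lem:mixed} gives $\hat M_*\le4(r+U)$ and $M_k\le6\hat M_k+54(r+U)$. With $\gamma\ge12(C_1+1)$, inequalities \eqref{master}--\eqref{small} hold on this event, and bound its contribution to the risk as before.

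For either rule, comparison with $k=\infty$ gives $\norm{\hat\theta_w-Z}_G^2\le s\,(2\kappa D+\gamma\kappa^2)$. The loss thus has $L^2$-norm at most $C\kappa^2D$. The complementary event has probability at most $2e^{-c\nu}$, so it contributes at most $C\kappa^2De^{-c\nu/2}\le C$. As $\Psi(r)\ge\log2$, the proof is complete.
\end{proof}

\end{document}
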